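# The Group Lasso Prunes by an Inverse-Square Law in Matrix Sensing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Training with a group Lasso penalty is a standard way to remove neurons from a wide model. For overparameterized matrix sensing, existing theory describes the stationary points of a smoothed penalty, but not how columns disappear during training. We solve this problem for gradient flow on the unsmoothed penalty, with ground truth $U_\star\in\mathbb R^{d\times r}$ and a randomly initialized model of width $k\to\infty$. For a constant penalty $\lambda\asymp k^{-1/2}$, the number of nonzero columns at time $t$ is
$$(2+o(1))\,\|U_\star\|_F^2/(\lambda t)^2 .$$
The law holds for every spectrum, from $o(k)$ columns down to $k^{\epsilon}$. The surviving norms are exponentially distributed, so thresholding cannot shortcut the process. In a pretrained model, survival is governed by leverage score rather than magnitude. A geometrically growing penalty obeys a law of the same form, and cuts the time to reach $k^\epsilon$ columns from order $k^{(1-\epsilon)/2}$ to order $\log k$. Finally, the flow ends with exactly $r$ columns, without smoothing, thresholding or injected noise.

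## 1 Introduction

A common way to compress a network is to penalize the sum of the Euclidean norms of its neurons [2, 3]. Neurons then vanish one after another as training proceeds. The user must decide how long to train and whether to increase the penalty along the way [4]. Both decisions depend on the speed at which neurons vanish.

Rajaraman, Devvrit, Mokhtari and Ramchandran [1] gave a rigorous account of this method in matrix sensing, where the neurons are the columns of a factor $U\in\mathbb R^{d\times k}$. They showed that unpenalized training leaves many columns of comparable norm. They also showed that thresholding an approximate second-order stationary point of a smoothed group Lasso objective leaves exactly $r$ columns. These results describe a dense model and a sparse one. We ask about the passage between them:

> *While the group Lasso is running, how many columns are left at time $t$, and which ones are they?*

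**Contributions.** We find the number of surviving columns, including its leading constant, and the distribution of their norms (Theorem 1). The count depends on the ground truth only through the trace of the fitted matrix, and is independent of the dimension and the initialization scale. It yields an exponential separation in training time between constant and growing penalties. We then show that the survivors can be read off from the initialization, up to a factor $k^{o(1)}$ in their ranking (Theorem 3). Last, we prove that the unsmoothed flow stops at exactly $r$ columns (Theorem 4). This cannot follow from the landscape alone, because $U=0$ is a strict local minimum of the unsmoothed objective.

Other work on regularized factorizations and networks bounds the rank, error or width of stationary points [5, 6, 7]. We know of no earlier result giving the number of active neurons along the trajectory.

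The closest mathematical precedent is Ostwald ripening, in which large droplets absorb small ones. For $d=1$, our dynamics has the same affine form as the model of Carr and Penrose [8, 9], with the second moment in place of their conserved first moment. The explicit solution and the exponential profile are known in that scalar model. Here different directions compete through a matrix, and the number of particles is finite.

To treat finite width we use the standard coupling to independent mean-field particles [10]. Controlling this coupling over long times through the local Hessian follows Glasgow, Wu and Bruna [11]; see [12] for uniform-in-time bounds on function error. Counting columns requires us to track every neuron through a nonsmooth extinction, until only $k^\epsilon$ remain.

## 2 Setup and training dynamics

We observe $y_j=\langle A_j,X_\star\rangle+\varepsilon_j$ for $j\le n$, where the $A_j$ are symmetric and $X_\star=U_\star U_\star^T$. The singular values $\sigma_1\ge\dots\ge\sigma_r>0$ of $U_\star$ stay fixed as $k\to\infty$. Let $P$ project onto its column space, and let $P^\perp=I-P$. For $U$ with columns $u_1,\dots,u_k$, the objective is
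$$f(U)=\frac1{4n}\sum_{j=1}^n\big(\langle A_j,UU^T\rangle-y_j\big)^2+\lambda\sum_{i=1}^k\|u_i\|.$$

**Assumption 1.** For a constant $C_0$ and all symmetric $X$ of rank at most $2k$,
$$\Big|\frac1n\sum_j\langle A_j,X\rangle^2-\|X\|_F^2\Big|\le \frac{C_0}{\sqrt k}\|X\|_F^2,\qquad \Big\|\frac1n\sum_j\varepsilon_jA_j\Big\|_{\rm op}\le\frac{C_0}{\sqrt k}.$$

This restricted isometry condition has the same scaling in $k$ as in [1]. It holds with high probability for $n\gtrsim dk^2$ Gaussian measurements with Gaussian noise of fixed variance [13]. The population loss corresponds to $C_0=0$. We regard the data as fixed.

**The flow.** Put $S=X_\star-UU^T$ and $\mathcal E=\frac1n\sum_j(\langle A_j,S\rangle+\varepsilon_j)A_j-S$. The subgradient flow of $f$ is
$$\dot u_i=(S+\mathcal E)u_i-\lambda(t)\frac{u_i}{\|u_i\|},\qquad\text{where}\quad \|\mathcal E\|_{\rm op}\le \frac{C_0}{\sqrt k}(1+\|S\|_F). \tag{1}$$
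The bound follows from Assumption 1 by polarization. We set $0/\|0\|=0$, so a column that reaches zero stays there. Nonzero columns are *alive*, the others are *dead*, and $N(t)$ counts the living ones.

**The schedule.** Fix $\lambda_0>0$ and $0\le\mu\le\sigma_r^4/(16\|U_\star\|_F^2)$, and set
$$\lambda(t)=\frac{\lambda_0e^{\mu t}}{\sqrt k},\qquad \Lambda(t)=\int_0^t\lambda,\qquad X_\mu=X_\star-\mu P,\qquad M_\mu=\operatorname{tr}X_\mu .$$
The case $\mu=0$ is a constant penalty of the order used in [1].

**The initialization.** All results hold for each of the following.

* *Cold start.* The dimension $d$ is fixed, and $U(0)$ has independent $\mathcal N(0,\alpha^2/k)$ entries for a fixed $\alpha>0$.
* *Warm start.* The dimension may depend arbitrarily on $k$. The law of $U(0)$ has a density and is invariant under right multiplication by orthogonal matrices. With probability tending to one, $\min_{QQ^T=I_r}\|U(0)-U_\star Q\|_F\le1/k$.

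A warm start models pretraining. It is obtained by running unpenalized gradient flow on the population loss for long enough, from a Gaussian matrix of any variance. That flow preserves absolute continuity, commutes with right rotations, and almost surely converges to a global minimizer [14, 15].

Throughout, $c$ and $C$ are positive constants that may depend on the fixed parameters, but not on $k$ or $t$.

## 3 The number of columns follows an inverse-square law

**Theorem 1.** *Fix $\epsilon\in(0,1/2)$ and a sequence $L_k\to\infty$, and let $I_k=\{t: L_k/\sqrt k\le\Lambda(t)\le k^{-\epsilon}\}$. In (a) and (b), each $o(1)$ tends to zero in probability, uniformly over $t\in I_k$.*

*(a) The number of living columns is*
$$N(t)=(2+o(1))\,\frac{M_\mu}{\Lambda(t)^2}.$$

*(b) We have $\|UU^T-X_\mu\|_F=o(1)$ and $\|U\|_F^2=M_\mu+o(1)$. More precisely,*
$$P(X_\star-UU^T)=\frac{\lambda(t)}{\Lambda(t)}\,(P+o(1)).$$

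*(c) At any deterministic times $t_k\in I_k$, the empirical law of $2\|u_i\|/\Lambda$ over living columns converges weakly, in probability, to the exponential law of mean one.*

By (a), reaching order $k^{2\epsilon}$ columns takes time $k^{1/2-\epsilon}/\lambda_0$ with a constant penalty. With a growing penalty it takes time $(\frac12-\epsilon)\mu^{-1}\log k+O(1)$.

By (b), the group Lasso biases the fit as weight decay of strength $\lambda/\Lambda$ would. For a constant penalty this strength is $1/t$, regardless of $\lambda_0$. For a growing penalty it tends to the growth rate $\mu$, and the fit is the soft-thresholded matrix $X_\mu$.

Part (c) shows that the column norms have no gap at which to cut. Consider the accuracy that [1] requires before fine-tuning.

**Corollary 2.** *At deterministic times $t_k\in I_k$, with probability tending to one, every column submatrix $U'$ with $\|U'U'^T-X_\star\|_F\le\sigma_r^2/2$ has at least $N(t_k)/21$ columns.*

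**Proof sketch of Theorem 1.** Along each ray of initial conditions, the flow subtracts a threshold from the initial radius and then applies a linear map. A Gaussian radius overshoots a high threshold by an approximately exponential amount. Suppose the living norms are exponential with a common mean $a$. Columns then die at relative rate $\lambda/a$, while the loss holds $2Na^2$ near $M_\mu$. This gives $\dot a=\lambda/2$, and hence (a).

Two steps make this rigorous. Appendix A shows that the means along different rays become equal. Appendix B shows that finite-width errors grow essentially in proportion to $\Lambda$, so they remain negligible while $\Lambda\le k^{-\epsilon}$.

## 4 The survivors are chosen at initialization

Define the *score* of column $i$ as $\|Pu_i(0)\|^2$ for a cold start and $\|U_\star^+u_i(0)\|^2$ for a warm start. When $UU^T=X_\star$, the latter is the leverage score $u_i^T(UU^T)^+u_i$.

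**Theorem 3.** *Fix $\epsilon\in(0,1/2)$ and $\eta>0$, and let $\Lambda(T)=k^{-\epsilon}$. With probability tending to one, the $\lfloor k^{2\epsilon-\eta}\rfloor$ columns of highest score are all alive at time $T$, and every living column is among the $k^{2\epsilon+\eta}$ of highest score.*

After pretraining, magnitude weights each singular direction by its singular value, whereas leverage treats all directions equally. A short column that matters for a weak direction can therefore outlive many longer columns.

**Proof sketch of Theorem 3.** At infinite width, the initial conditions that are dead by time $t$ form a star-shaped set. In whitened coordinates, its section by the signal subspace is asymptotically a ball, whatever the singular values. Appendix B transfers this description to finite width.

## 5 The flow stops at exactly $r$ columns

**Theorem 4.** *Fix $\epsilon\in(0,1/2)$, let $\Lambda(T)=k^{-\epsilon}$, and hold the penalty at $\lambda(T)$ from time $T$ on. With probability tending to one, $N(t)=r$ after a finite time. Moreover, $U(t)$ converges to a matrix $U_\infty$ with orthogonal columns, and*
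$$\|U_\infty U_\infty^T-X_\star\|_F\le C\lambda(T)=O(k^{-1/2}+\mu k^{-\epsilon}).$$

The limit meets the accuracy required for the fine-tuning phase of [1]. When $\mu=0$, the flow does not depend on $\epsilon$. Theorem 3 then places the final $r$ columns among the $k^{o(1)}$ of highest score.

**Proof sketch of Theorem 4.** By Theorem 1, the objective at time $T$ is too small for the width ever to fall below $r$. Allowing column lengths to become negative turns (1) into a $C^1$ flow, so extinctions do not concentrate probability on the stable manifolds of saddles. The orthogonality argument of [1] then applies to the limit. Appendix C gives the proof.

## 6 Conclusion

We determined the rate and order in which the group Lasso removes columns, and showed that it stops at the correct width. Our results are asymptotic in $k$ and concern continuous time. We do not bound the duration of the last stage, from $k^\epsilon$ columns to $r$. Cold starts in growing dimension also remain open.

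# Supplementary material

Choose coordinates in which $U_\star$ is $\operatorname{diag}(\sigma_1,\dots,\sigma_r)$ padded with zero rows, and put $\sigma_j=0$ for $j>r$. The functions
$$\ell=\sqrt k\,\lambda,\qquad L=\sqrt k\,\Lambda,\qquad \nu=\ell/L=\mu+\lambda_0/L$$
do not depend on $k$. Our bound on $\mu$ implies $\mu\le\sigma_r^2/16$ and $\mu\|U_\star\|_F\le\sigma_r^3/16$.

## A The infinite-width flow

Fix $d_0\ge r$ and a positive diagonal $d_0\times d_0$ matrix $B_0$. Write a standard Gaussian vector in $\mathbb R^{d_0}$ as $g=R\omega$, with independent radius $R$ and direction $\omega$. Define $B_t=\operatorname{diag}(b_j(t))$ and $w_t$ by
$$w_t(g)=(R-\tau_t(\omega))_+B_t\omega,\qquad \tau_t(\omega)=\int_0^t\frac{\ell(t')\,dt'}{\|B_{t'}\omega\|},$$
$$\dot b_j=s_jb_j,\qquad s_j=\sigma_j^2-x_j,\qquad x_j=\mathbb E\,w_{t,j}^2 .$$
This is a locally Lipschitz ODE for $(b,\tau)\in(0,\infty)^{d_0}\times C(\mathbb S^{d_0-1})$. Since $\tau_t$ is even in each coordinate, $\bar X:=\mathbb E\,ww^T$ equals $\operatorname{diag}(x_j)$. With $\bar S=\operatorname{diag}(s_j)$, differentiation gives
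$$\dot w=\bar Sw-\ell\frac{w}{\|w\|},\qquad \dot x_j=2s_jx_j-2\ell q_j,\qquad q_j:=\mathbb E\frac{w_j^2}{\|w\|}. \tag{2}$$
Thus $\dot x_j\le2(\sigma_j^2-x_j)x_j$. Each $x_j$ is therefore bounded, the solution is global, and $\limsup x_j\le\sigma_j^2$.

Note that $w_t(g)\ne0$ exactly when $\int_0^t\ell(t')\|B_{t'}g\|^{-1}dt'<1$. Increasing any $|g_j|$ preserves this condition.

**Proposition 5.** *As $t\to\infty$:*

*(i) $s_j\sim\nu$ for $j\le r$, and $x_j=O(L^{-2})$ for $j>r$.*

*(ii) $p(t):=\mathbb P(w_t\ne0)\sim2M_\mu/L^2$.*

*(iii) Given $w_t\ne0$, the law of $2\|w_t\|/L$ tends to the exponential law of mean one.*

*(iv) Fix $\eta\in(0,4)$. For large $t$ and all $g$ with $\|P^\perp g\|\le\log L$, we have $w_t(g)\ne0$ if $\|Pg\|^2\ge(4+\eta)\log L$, and $w_t(g)=0$ if $\|Pg\|^2\le(4-\eta)\log L$.*

### A.1 A harmonic mean along each ray

Let
$$F(z)=\mathbb P(R>z),\quad H(z)=\mathbb E(R-z)_+,\quad G(z)=\mathbb E(R-z)_+^2,\quad h(z)=\int_0^zG^{-1/2},\quad \psi=\frac{Hh}{\sqrt G}.$$

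**Lemma 6.** *As $z\to\infty$, we have $Fh^2\to2$, $z^2Gh^2\to4$, and $\psi=1+2z^{-2}+O(z^{-4})$.*

*Proof.* The density of $R$ is proportional to $z^{d_0-1}e^{-z^2/2}$, and $H'=-F$, $G'=-2H$. Repeated integration by parts gives each of $F,H,G,h$ a termwise differentiable expansion $cz^be^{az^2}(1+c_1z^{-2}+\cdots)$. Here $a=-1/2$ for the first three, and $a=1/4$ for $h$. The leading terms give $G\sim2F/z^2$ and $h\sim2/(z\sqrt G)$, which proves both limits. Finally,
$$\psi=\frac{hh''}{h'^2}=1+\frac{(\log h)''}{((\log h)')^2},$$
where $(\log h)'=z/2+O(z^{-1})$ and $(\log h)''=1/2+O(z^{-2})$. ∎

Below, these radial functions are evaluated at $\tau_t(\omega)$, and $\|\cdot\|_{L^2}$ refers to the uniform law of $\omega$. Define
$$\phi_t=\|B_t\omega\|\sqrt G,\qquad m_t=L/h,\qquad \theta_j=b_j^2\omega_j^2/\|B_t\omega\|^2 .$$
Then $\sum_j\theta_j=1$, and substitution gives
$$x_j=\mathbb E[\theta_j\phi^2],\qquad \ell q_j=\nu\,\mathbb E[\theta_j\psi\phi m],\qquad p=L^{-2}\,\mathbb E[Fh^2m^2]. \tag{3}$$
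Since $\partial_th(\tau_t)=\ell/\phi_t$, the function $m_t$ is the $\ell$-weighted harmonic mean of $\phi$ over $[0,t]$. Let $M=\sum_jx_j=\|\phi\|_{L^2}^2$. Jensen's inequality gives
$$\|m_t\|_{L^2}^2\le\bar M(t):=\frac1L\int_0^t\ell M,\qquad \limsup\bar M\le\|U_\star\|_F^2. \tag{4}$$
The main task is to prove that $D(t):=\|\phi_t-m_t\|_{L^2}$ tends to zero.

### A.2 Proof of Proposition 5

**Step 1: every threshold is large.** By (3), (4) and Lemma 6, $p\le C/L^2$. Let $\tau_*=\min_\omega\tau_t(\omega)$, attained at $\omega^*$. Every $g$ with $|g_j|>\tau_*|\omega_j^*|$ for all $j$ is alive. The Gaussian tail bound therefore gives $p\ge c(1+\tau_*)^{-d_0}e^{-\tau_*^2/2}$. Hence, for large $t$,
$$\tau_*^2\ge4\log L-C\log\log L. \tag{5}$$
Lemma 6 now yields
$$\sum_j\frac{x_j}{b_j^2}=\mathbb E\,G=\frac{\mathbb E[Gh^2m^2]}{L^2}\le(1+o(1))\frac{\|m\|_{L^2}^2}{L^2\log L}. \tag{6}$$
For $j>r$, the function $b_j$ decreases, so $x_j=O(L^{-2})$. This bound is integrable at infinity and is $o(\nu)$.

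**Step 2: no signal direction is lost.** Let $j\le r$. By (3) and (4), $\ell q_j\le(\mu\|U_\star\|_F+o(1))\sqrt{x_j}$. At late times, (2) thus gives $\dot x_j>0$ whenever $x_j=\sigma_j^2/2$.

If $x_j$ eventually stayed below this level, then $b_j\ge ce^{\sigma_j^2t/2}$. In that case $\tau_t(e_j)=\int_0^t\ell/b_j$ would be bounded, contradicting (5). So $x_j\ge\sigma_j^2/2$ from some large time $t_0$ on. By (6), $b_j\ge cL\sqrt{\log L}$, or equivalently
$$\int_{t_0}^t(\gamma-s_j)\le C,\qquad \gamma:=\frac{d}{dt}\log\big(L\sqrt{\log L}\big)=\nu\Big(1+\frac1{2\log L}\Big). \tag{7}$$

**Step 3: the total discrepancy is finite.** By Lemma 6 and (5),
$$\nu\psi\le\gamma+C\nu\frac{\log\log L}{\log^2L},$$
and the last term is integrable. Since $\dot{\bar M}=\nu(M-\bar M)$, (4) gives
$$\mathbb E[\phi m]\le\tfrac12(M+\bar M-D^2)=M-\frac{\dot{\bar M}}{2\nu}-\frac{D^2}2 .$$
Summing (2) over $j$ and using these two bounds, we obtain
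$$\frac\gamma2D^2\le\frac{\dot M}2-\frac{\gamma}{2\nu}\dot{\bar M}+\sum_j(\gamma-s_j)x_j+(\text{integrable terms}). \tag{8}$$
The first two terms on the right have bounded integrals, because $M$ and $\bar M$ are bounded and $\gamma/\nu$ is bounded and monotone. The terms with $j>r$ are integrable.

For $j\le r$, put $\zeta_j=s_j-\mu$. Then $x_j=\sigma_j^2-\mu-\zeta_j$, so
$$(\gamma-s_j)x_j\le(\sigma_j^2-\mu)(\gamma-s_j)+\tfrac32\zeta_j^2+\tfrac12(\gamma-\mu)^2 .$$
We have $\gamma-\mu=O(1/t)$ both for $\mu=0$ and for $\mu>0$. Thus (7) and (8) imply
$$\int_{t_0}^t\nu D^2\le C+3\int_{t_0}^t\|\zeta\|^2. \tag{9}$$

To bound $\zeta$, set $\chi=\nu\psi m-\mu\phi$. By Lemma 6 and (5), $\|\chi\|_{L^2}\le\mu D+C/t$. By (2) and (3), $\dot\zeta_j=-2x_j\zeta_j+2\mathbb E[\theta_j\phi\chi]$. Since $2\zeta_j\mathbb E[\theta_j\phi\chi]\le x_j\zeta_j^2+\mathbb E[\theta_j\chi^2]$,
$$\frac12\frac d{dt}\|\zeta\|^2\le-\frac{\sigma_r^2}2\|\zeta\|^2+2\mu^2D^2+\frac C{t^2}.$$
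As $4\mu^2/\sigma_r^2\le\nu/4$, integration gives $\int_{t_0}^t\|\zeta\|^2\le C+\frac14\int_{t_0}^t\nu D^2$. Together with (9), this proves
$$\int_{t_0}^\infty D^2\,d\log L<\infty. \tag{10}$$

**Step 4: convergence at all large times.** For $j\le r$,
$$\frac d{dt}\frac{s_j}\nu=-\Big(2x_j-\frac{\lambda_0}L\Big)\frac{s_j}\nu+2\,\mathbb E[\theta_j\psi\phi m]. \tag{11}$$
The damping is eventually bounded below by a positive constant, and the forcing is bounded. With Step 1, this gives $\|\bar S\|_{\rm op}\le C\nu$. Since $|\partial_t\phi|\le\|\bar S\|_{\rm op}\phi+\nu\psi m$, the function $\phi$ is Lipschitz in $\log L$ with values in $L^2$.

By (10), there are times $t_-\le t\le t_+$ with $L(t_+)/L(t_-)\to1$ and $D(t_\pm)\to0$. Because $m_t/L(t)$ decreases in $t$,
$$\frac{L(t)}{L(t_+)}m_{t_+}\le m_t\le\frac{L(t)}{L(t_-)}m_{t_-}.$$
Both outer functions are within $o(1)$ of $\phi_t$ in $L^2$. Hence $D(t)\to0$.

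The forcing in (11) is now $2x_j+o(1)$, so $s_j/\nu\to1$. This proves (i). It follows that $M$ and $\|m\|_{L^2}^2$ tend to $M_\mu$, and (3) gives (ii).

**Step 5: the profile.** Given $w_t\neq0$, the direction $\omega$ has density $F/p=(1+o(1))m^2/M_\mu$. Under this density, the mean square of $\phi/m-1$ is $O(D^2)$. Given also $\omega$, the variable $\tau(R-\tau)$ is asymptotically exponential with mean one, uniformly in $\omega$ by (5). Part (iii) follows from Lemma 6 and the identity
$$\frac{2\|w\|}L=\tau(R-\tau)\cdot\frac\phi m\cdot\frac2{\tau h\sqrt G}.$$

**Step 6: the survival region.** The weights $\pi_j=(\sigma_j^2-\mu)/M_\mu$, $j\le r$, are positive and sum to one. By (6) and Cauchy–Schwarz, $\sum_j\pi_j/b_j\le(1+o(1))/(L\sqrt{\log L})$. Integrating against $\ell$ gives
$$\sum_{j\le r}\pi_j\tau_t(e_j)\le(2+o(1))\sqrt{\log L}.$$
By (5), each $\tau_t(e_j)$ is therefore asymptotic to $2\sqrt{\log L}$. Convexity gives $\tau_t(\omega)\le\sum_j\omega_j^2\tau_t(e_j)$. Using (5) again,
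$$\tau_t(\omega)\sim2\sqrt{\log L}\quad\text{uniformly over unit vectors }\omega=P\omega. \tag{12}$$
Since $\|Bg\|\ge\|BPg\|$, the first claim of (iv) follows.

For the second claim, monotonicity lets us assume $\|Pg\|^2=(4-\eta)\log L(t)$. Define $t_1$ by $L(t_1)=\log L(t)$. On $[t_1,t]$ we have $\|BPg\|\ge c(\log L(t))^{3/2}$ and $\|BP^\perp g\|\le C\log L(t)$. Applying (12) at $t$ and at $t_1$,
$$\int_{t_1}^t\frac{\ell}{\|Bg\|}=\frac{(2+o(1))\sqrt{\log L(t)}}{\|Pg\|}>1 .$$
Thus $w_t(g)=0$. ∎

## B Finite width: Proofs of Theorems 1 and 3

Write $a\lessapprox b$ if $a\le k^{o(1)}b$, with a deterministic factor independent of time and column index. Differential inequalities hold almost everywhere. For a matrix $Y$, write $Y_\perp=P^\perp YP^\perp$.

### B.1 The coupling

For both initializations there are independent standard Gaussian vectors $g_i\in\mathbb R^{d_0}$ such that, with probability tending to one,
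$$\max_i\|g_i\|\le C\sqrt{\log k},\qquad \max_i\|u_i(0)-k^{-1/2}B_0g_i\|\lessapprox k^{-1}. \tag{13}$$
Here and below, vectors and matrices in dimension $d_0$ are padded with zeros.

For a cold start, take $d_0=d$ and $B_0=\alpha I$. For a warm start, take $d_0=r$ and $B_0=\operatorname{diag}(\sigma_j)$. The minimizing $Q$ is the polar factor of $U_\star^TU(0)$, so it is uniformly distributed by invariance. We may therefore write $Q=(WW^T)^{-1/2}W$, where $W=(g_1,\dots,g_k)$ is Gaussian. Since $WW^T/k=I+O_{\mathbb P}(k^{-1/2})$, (13) follows.

In both cases the scores equal $\|Pg_i\|^2+o(1)$, uniformly in $i$, after a common rescaling.

Let $V$ have columns $v_i=k^{-1/2}w_t(g_i)$. By (2), $\dot v_i=\bar Sv_i-\lambda v_i/\|v_i\|$. Let $\bar N$ count the nonzero $v_i$, and define
$$\Xi=VV^T-\bar X,\qquad J(V)=\sum_i\frac{v_iv_i^T}{\|v_i\|},\qquad \bar J=\mathbb EJ(V),\qquad \delta(t)=k^{-1/2}+\Lambda(t).$$
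Fix $\epsilon\in(0,1/2)$, and define $T_*$ by $\delta(T_*)=k^{-\epsilon}$. Then $T_*\le\sqrt k/\lambda_0$.

The ratio $\dot\delta/\delta=\lambda/\delta=\ell/(1+L)$ does not depend on $k$. By Proposition 5, there is a bounded function $\beta\ge0$, also independent of $k$, with $\beta(t)\to0$ and
$$\|\bar S\|_{\rm op}+\|\bar X_\perp\|_{\rm op}\le(1+\beta)\frac\lambda\delta,\qquad \int_0^{T_*}\beta\,\frac\lambda\delta=o(\log k). \tag{14}$$
That proposition also gives $kp(t)\asymp\delta^{-2}$ for all $t\ge0$.

**Lemma 7.** *With probability tending to one, uniformly on $[0,T_*]$, we have $\bar N=(1+o(1))kp$ and*
$$\|v_i\|\lessapprox\delta,\quad \|P^\perp v_i\|\lessapprox k^{-1/2},\quad \|\Xi\|_F\lessapprox\delta,\quad \|\Xi_\perp\|_F\lessapprox k^{-1/2},\quad \|J(V)-\bar J\|_F\lessapprox1 .$$

*Proof.* The count $\bar N(t)$ is binomial with mean at least $ck^{2\epsilon}$. Apply Chernoff's bound at $T_*$ and at the times where $kp(t)$ is an integer. Monotonicity covers the times in between.

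By (14), $\|B_t\|_{\rm op}\lessapprox1+L$. Also, $b_j$ decreases for $j>r$. With (13), this gives the two column bounds.

For the last three bounds, discard the summands with $\|g_i\|>\log k$. This changes nothing on the event (13), and changes expectations by less than any power of $1/k$. Each entry of $VV^T$, $(VV^T)_\perp$ or $J(V)$ is then a sum of independent terms that are nonzero with probability at most $p$. The terms are bounded by $a$, where $a\lessapprox\delta^2$, $a\lessapprox k^{-1}$ or $a\lessapprox\delta$, respectively.

Bernstein's inequality bounds each deviation by $a(1+\sqrt{kp})\log^2k\lessapprox a/\delta$, with superpolynomially small failure probability. There are at most $d_0^2$ nonzero entries, and the terms are $k^{O(1)}$-Lipschitz in time. A union bound over a grid of polynomial size finishes the proof. ∎

### B.2 Tracking every column

Put $X=UU^T$, $\Delta=U-V$, $Y=\bar X-X=S-\bar S$, and $Z=PY$.

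**Proposition 8.** *With probability tending to one, on $[0,T_*]$,*
$$\|\Delta\|_F+\|Y\|_F\lessapprox\delta,\qquad \|Z\|_F\lessapprox\lambda,\qquad \max_i\|u_i-v_i\|\lessapprox\delta^2 .$$
*Moreover, suppose that $t\le T_*$ and $\delta(t)\ge(1+k^{-\epsilon/2})\delta(t')$. If either $u_i(t')$ or $v_i(t')$ is zero, then $u_i(t)=v_i(t)=0$.*

*Proof.* Work on the events of (13) and Lemma 7. Let $[0,t_*]\subseteq[0,T_*]$ be the maximal interval on which
$$\|\Delta\|_F\le k^{\epsilon/2}\delta,\qquad N\le\delta^{-2}\log k. \tag{15}$$
Both inequalities are strict at time zero. Set $K=\max\{1,\sup_{[0,t_*]}\|\Delta\|_F/\delta\}$, so that $K\delta\le k^{-\epsilon/2}$.

On this interval, $\|V\|_F^2=\operatorname{tr}(\bar X+\Xi)$ is bounded, and hence so is $\|U\|_F$. It follows that $\|Y\|_F\lessapprox K\delta$ and, by (1), that $\|\mathcal E\|_{\rm op}\le C\lambda$. The map $u\mapsto uu^T/\|u\|$ is $3$-Lipschitz, so
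$$\|J(U)-\bar J\|_F\le3\sqrt{N+\bar N}\,\|\Delta\|_F+\|J(V)-\bar J\|_F\lessapprox K. \tag{16}$$

*The signal rows.* From (1),
$$\dot X=X_\star X+XX_\star-2X^2-2\lambda J(U)+\mathcal EX+X\mathcal E .$$
The matrix $\bar X$ satisfies the same equation with $\bar J$ in place of $J(U)$ and with $\mathcal E=0$. Let $\Gamma=2\bar X-X_\star$, which commutes with $P$. Since $\bar X^2-X^2=\bar XY+YX$,
$$\dot Z=-\Gamma Z-Z(\Gamma-2Y)+2\lambda P(J(U)-\bar J)-P(\mathcal EX+X\mathcal E).$$
The matrix $\Gamma$ is bounded. By Proposition 5(i), $\Gamma\succeq\frac34\sigma_r^2P$ after a time independent of $k$. From then on, the first two terms contract $\|Z\|_F$ at rate at least $\sigma_r^2/2$.

By (16), the remaining terms have norm $\lessapprox K\lambda$. Also, $\|Z(0)\|_F\lessapprox K\lambda(0)$, and $\lambda$ is nondecreasing. Grönwall's inequality gives
$$\|Z\|_F\lessapprox K\lambda. \tag{17}$$

*The expansion rate.* We have $\|Y-Y_\perp\|_F\le2\|Z\|_F$ and $Y_\perp\preceq\bar X_\perp$. The largest eigenvalues of $\bar S$, $S$ and $S+\mathcal E$ are therefore at most
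$$\kappa:=(1+\beta)\lambda/\delta+2\|Z\|_F+\|\mathcal E\|_{\rm op}.$$
By (17), the last two terms are $o(\lambda/\delta)$ and have integral $o(1)$. Together with (14), this gives
$$\kappa\le C\frac\lambda\delta,\qquad \exp\int_{t'}^t\kappa\lessapprox\frac{\delta(t)}{\delta(t')}. \tag{18}$$

*The total error.* The map $u\mapsto u/\|u\|$ is monotone, so the penalty terms can be dropped when bounding the derivative of $\|\Delta\|_F^2$. We use the identity
$$2\langle\Delta,SU-\bar SV\rangle=\langle S+\bar S,\Delta\Delta^T\rangle+\langle Y,UU^T-VV^T\rangle,$$
in which $UU^T-VV^T=-Y-\Xi$. It yields
$$\frac d{dt}\|\Delta\|_F^2\le2\kappa\|\Delta\|_F^2-\|Y\|_F^2-\langle Y,\Xi\rangle+CK\lambda\delta .$$
Separating $Y_\perp$ from the rest of $Y$, and using $1/k\le C\lambda\delta$,
$$-\|Y\|_F^2-\langle Y,\Xi\rangle\le2\|Z\|_F\|\Xi\|_F+\tfrac14\|\Xi_\perp\|_F^2\lessapprox K\lambda\delta .$$
By (13), $\|\Delta(0)\|_F\lessapprox\delta(0)$. Grönwall's inequality and (18) now give
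$$\|\Delta(t)\|_F^2\lessapprox\delta(t)^2\Big(1+K\int_0^t\frac\lambda\delta\Big)\lessapprox K\delta(t)^2 .$$
Thus $K^2\lessapprox K$, and so $K\lessapprox1$.

*Individual columns.* Monotonicity also gives
$$\frac d{dt}\|u_i-v_i\|\le\kappa\|u_i-v_i\|+\|(Y+\mathcal E)v_i\| .$$
The last term is at most $(\|Z\|_F+\|\mathcal E\|_{\rm op})\|v_i\|+\|Y\|_F\|P^\perp v_i\|\lessapprox\lambda\delta$. By (13) and (18),
$$\|u_i-v_i\|\lessapprox\delta(t)\Big(\delta(0)+\int_0^t\lambda\Big)=\delta(t)^2 .$$

*Extinction.* Suppose $v_i(t')=0$. Then $\|u_i\|\lessapprox\delta^2$ on $[t',t_*]$. While $u_i$ is alive, (18) gives
$$\frac d{dt}\|u_i\|\le\kappa\|u_i\|-\lambda\le-\lambda/2 .$$
So $u_i$ is dead once $\delta$ has increased by $2\|u_i(t')\|$, which is less than $k^{-\epsilon/2}\delta(t')$. The same argument applies with $u_i$ and $v_i$ exchanged.

In particular, $N(t)\le\bar N(t')\le C\delta(t)^{-2}$ when $\delta(t')=\delta(t)/(1+k^{-\epsilon/2})$. If no such $t'\ge0$ exists, then $N(t)\le k\le4\delta(t)^{-2}$. Both inequalities in (15) are therefore strict at $t_*$. Since $N$ is nonincreasing and $\Delta,\delta$ are continuous, $t_*=T_*$. ∎

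### B.3 Completing the proofs

Apply Proposition 8 with $\epsilon/2$ in place of $\epsilon$. For $t\in I_k$, we have $L(t)\ge L_k\to\infty$ and $\delta\sim\Lambda$. Define $t_\pm$ by $\delta(t_\pm)=(1+k^{-\epsilon/4})^{\pm1}\delta(t)$. Then $L(t_\pm)\sim L(t)$, and
$$\{i:v_i(t_+)\ne0\}\subseteq\{i:u_i(t)\ne0\}\subseteq\{i:v_i(t_-)\ne0\}. \tag{19}$$

**Proof of Theorem 1.** By Lemma 7 and Proposition 5(ii), both outer sets in (19) have size $(2+o(1))M_\mu/\Lambda^2$. This proves (a).

We have $\bar X\to X_\mu$, while $Y$, $\Xi$ and $\Delta$ tend to zero. This gives the first two claims of (b). For the third, write $PS=P\bar S+Z$. Here $P\bar S=\nu(P+o(1))$ and $\|Z\|_F\lessapprox\lambda\le\nu k^{-\epsilon}$.

For fixed $x>0$, the number of indices with $2\|v_i\|>x\Lambda$ is binomial. By Proposition 5(iii), its mean is $(e^{-x}+o(1))kp$, which tends to infinity. Since $\max_i\|u_i-v_i\|=o(\Lambda)$, (c) follows. ∎

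**Proof of Corollary 2.** By Theorem 1(c), the columns with $2\|u_i\|>3\Lambda$ form a fraction $e^{-3}+o(1)>1/21$ of the living columns. By (a)–(c), the other columns carry a fraction $\frac12\int_0^3x^2e^{-x}dx+o(1)>0.57$ of $\|U\|_F^2$. Any $N/21$ columns thus have total squared norm less than $\|U_\star\|_F^2/2$. But the stated accuracy and Weyl's inequality force $\|U'\|_F^2\ge\|U_\star\|_F^2/2$. ∎

**Proof of Theorem 3.** We may assume that $\eta$ is small. At $t=T$, we have $4\log L(t_\pm)=(2-4\epsilon+o(1))\log k$. By (13), (19) and Proposition 5(iv), a column is alive if its rescaled score exceeds $(2-4\epsilon+\eta)\log k$. It is dead if that score is below $(2-4\epsilon-\eta)\log k$.

The variables $\|Pg_i\|^2$ are independent with law $\chi_r^2$. For fixed $a\in(0,2)$, the number exceeding $a\log k$ is $k^{1-a/2+o(1)}$ with probability tending to one. The two thresholds therefore have ranks $k^{2\epsilon\mp\eta/2+o(1)}$. ∎

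## C The last columns: Proof of Theorem 4

We use two standard facts about the gradient flow of a real-analytic function on an open set.

* A trajectory that stays in a compact subset converges to a critical point [16].
* The points whose trajectories converge to a critical point with a negative Hessian eigenvalue form a Lebesgue null set. This follows from the center-stable manifold theorem [17], as in [15].

**Step 1: at least $r$ columns remain.** Subtract the constant $\frac1{4n}\sum_j\varepsilon_j^2$ from $f$. By Assumption 1,
$$f(U)=\big(\tfrac14+o(1)\big)\|S\|_F^2+O\big(k^{-1/2}\|S\|_*\big)+\lambda\sum_i\|u_i\|. \tag{20}$$
At time $T$, we have $\|S\|_*\le\|U\|_F^2+\|U_\star\|_F^2\le C$ and $\sum_i\|u_i\|\le\sqrt N\|U\|_F$. Theorem 1 gives, with probability tending to one,
$$f(U(T))\le\frac{r\mu^2}4+\sqrt2\,\mu M_\mu+o(1)\le\frac{\sigma_r^4}8+o(1).$$
Afterwards $f$ does not increase. Since $\|S\|_*\le\sqrt{2k}\|S\|_F$, (20) keeps $\|S\|_F$ bounded. Hence $\|\mathcal E\|_{\rm op}\le Ck^{-1/2}$ for all $t\ge T$.

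If fewer than $r$ columns were alive, then $\|S\|_F\ge\sigma_r^2$ and $\|S\|_*\le\sqrt{2r}\|S\|_F$. By (20), this would force $f\ge\sigma_r^4/4-o(1)$, which is impossible.

**Step 2: the limit is a second-order point.** Write $u_i=(\rho_i)_+\omega_i$ with $\rho_i\in\mathbb R$ and $\|\omega_i\|=1$. Consider the system
$$\dot\rho_i=\rho_i\,\omega_i^T(S+\mathcal E)\omega_i-\lambda(t),\qquad \dot\omega_i=(I-\omega_i\omega_i^T)(S+\mathcal E)\omega_i .$$
Once $\rho_i$ reaches zero, it becomes and stays negative. The system therefore reproduces (1).

The matrix $S+\mathcal E$ is affine in $\sum_i(\rho_i)_+^2\omega_i\omega_i^T$, so the vector field is $C^1$ in the state. Its time-$t$ map is a $C^1$ diffeomorphism onto its image, and $(\rho,\omega)(t)$ has a density. Consequently, on the event that the living set is $\mathcal I$, the law of $(u_i(t))_{i\in\mathcal I}$ is absolutely continuous.

The living set is eventually constant. Its columns stay bounded. They also stay away from zero, since a column of norm below $\lambda/(2\sup_t\|S+\mathcal E\|_{\rm op})$ dies in finite time. They thus follow an analytic gradient flow within a compact set, and converge to a critical point. Apply absolute continuity and the second standard fact at every integer time after $T$, for every $\mathcal I$. Almost surely, the limiting Hessian in the living columns is positive semidefinite.

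**Step 3: there are exactly $r$ columns.** At the limit, each living column satisfies $(S+\mathcal E)u_i=(\lambda/\rho_i)u_i$, where $\rho_i=\|u_i\|$. Columns of different norms are therefore orthogonal.

For two columns of equal norm $\rho$ and inner product $a$, we use the rotation argument of [1]. Rotating the pair by an angle $\vartheta$ preserves $UU^T$ and changes their squared norms to $\rho^2\pm a\sin2\vartheta$. The second derivative of $f$ at $\vartheta=0$ is $-2\lambda a^2/\rho^3$. Hence $a=0$.

The living columns are thus orthogonal eigenvectors of $X_\star+\mathcal E=(S+\mathcal E)+UU^T$. For large $k$, their eigenvalues satisfy
$$\rho_i^2+\lambda/\rho_i\ge\lambda^{2/3}\ge ck^{-1/3}>\|\mathcal E\|_{\rm op}.$$
By Weyl's inequality, $X_\star+\mathcal E$ has exactly $r$ eigenvalues above $\|\mathcal E\|_{\rm op}$, each at least $\sigma_r^2-o(1)$. Together with Step 1, this shows that exactly $r$ columns are alive and that they span the top eigenspace.

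Finally, the second derivative of $f$ in $\rho_i$ is $(2+o(1))\rho_i^2-\lambda/\rho_i$, and it is nonnegative. Thus $(3+o(1))\rho_i^2\ge\sigma_r^2-o(1)$, which gives $\rho_i\ge\sigma_r/2$. The matrix $S+\mathcal E$ therefore has norm at most $2\lambda/\sigma_r$ on the span of the columns, and at most $\|\mathcal E\|_{\rm op}$ on its complement. Hence $\|S\|_{\rm op}\le C\lambda$. Since $S$ has rank at most $2r$, the Frobenius bound follows. ∎
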